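\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\ud{\mathrm d}
\def\e{\mathrm e}

\title[The zero-noise equilibrium in a game of sustainable investment]
{A short proof of the zero-noise equilibrium theorem for a game of sustainable investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the game of irreversible investment and emission abatement of De Angelis, Graciani Rodrigues and Tankov, in the deterministic case with non-positive drift. We give an elementary proof of their equilibrium theorem under their assumptions, which include a convex profit function for the firm and an increasing investment boundary. As in the original proof, the investor replies optimally to each abatement policy. A rearrangement in time shows that the firm need only choose a date at which to start abating at full rate, and one derivative identifies that date. No Hamilton--Jacobi--Bellman equation or verification theorem is needed. The equilibrium is unique unless the drift is zero and the initial state lies on the abatement boundary. In that case the original uniqueness claim needs a correction, and we find all equilibria.
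\end{abstract}

\maketitle

\section{INTRODUCTION}

A firm that cares only about profits may still pay to reduce its emissions if doing so attracts capital. De Angelis, Graciani Rodrigues and Tankov \cite{DGT} model this mechanism as a game between a firm, which controls its cumulative abatement spending $R$, and an investor, who can raise the firm's production capacity $X$. Their main result \cite[Theorem 1]{DGT} solves the game when there is no noise and the drift $\mu$ of the capacity is non-positive, under shape and growth conditions on the profit functions (Assumption \ref{ass} below). The solution is described by two increasing curves $a<b$. The investor keeps $X$ above $a(R)$, and the firm abates at the maximal rate once $X$ has fallen to $b(R)$.

Most of the proof in \cite{DGT} concerns the firm. A candidate value function is built separately for $\mu=0$ and for $\mu<0$, in the second case through an auxiliary optimal stopping problem. Its regularity across $b$ is analyzed, and it is shown to satisfy a Hamilton--Jacobi--Bellman (HJB) equation and a transversality condition. Optimality then comes from variants of a verification theorem, and uniqueness from a second pass through the verification argument.

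In this paper we replace these steps with one observation. Take any abatement policy, and let $T$ be the time at which it brings the state to the curve $a$. The capacity supplied by the investor after $T$ depends on how much was spent before $T$, but not on when it was spent. The profit lost before $T$ is smallest when the spending comes as late as possible. Hence the firm need only consider policies that wait until some time $s$ and then abate at full rate forever. What remains is a maximization over the single variable $s$. The argument treats $\mu=0$ and $\mu<0$ together, and its equality cases settle uniqueness.

The equality cases also reveal an exception to \cite[Theorem 1]{DGT}. If $\mu=0$ and the game starts exactly on the curve $b$, the pair given there is an equilibrium, but every other starting time $s$ gives one too. We prove all the other assertions of that theorem, for the notion of equilibrium used in its proof (Definition \ref{def} and Remark \ref{rem:def}).

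\subsection{Review of literature}
The closest work is \cite{DGT}, which contains the only earlier proof known to us, and we keep several of its ingredients. The investor's problem is solved by the same pointwise maximization as in \cite[Theorem 3]{DGT}. This is a form of the myopic rule of investment theory, see Arrow \cite{Arrow}. The delayed policies and the function $h$ that defines $b$ appear in \cite[Section 4.2]{DGT}, where $h$ is also studied by monotonicity, integration by parts and the implicit function theorem. Our contribution is the direct proof that delayed policies dominate all others (Lemma \ref{lem:delay}), together with a computation of their payoff that involves no value function (Lemma \ref{lem:start}).

The last step of Lemma \ref{lem:delay} is the classical argument behind Steffensen's inequality \cite{Steffensen} and the bathtub principle \cite[Theorem 1.14]{LL}. For the verification approach to related nonzero-sum games with noise we refer to \cite{ABCCV,FK}. No result from any of these works is assumed in our proof.

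\subsection{Structure of the paper}
Section \ref{sec:model} describes the game and states the theorem. Section \ref{sec:proof} contains the proof and two examples. Section \ref{sec:concl} concludes.

\section{Model formulation and main result}\label{sec:model}

\subsection{Model formulation}
We write $\mathbb R_+\triangleq(0,\infty)$, $y\vee z\triangleq\max\{y,z\}$ and $[y]^+\triangleq y\vee0$. Fix $\mu\le0$ and $\rho,\bar\rho,\alpha,\eta_{\max}>0$, and set
\[
m\triangleq-\mu\ge0,\qquad k\triangleq\eta_{\max},\qquad\delta\triangleq\rho+m.
\]
The firm's controls form the class $\mathcal A_F$ of measurable functions $\eta:[0,\infty)\to[0,k]$, identified when they agree a.e. The investor's controls form the class $\mathcal A_I$ of right-continuous, non-decreasing functions $\nu:[0,\infty)\to[0,\infty)$ with $\int_{[0,\infty)}\e^{-\rho t}\ud\nu_t<\infty$, where $\nu_{0-}=0$. From an initial state $(r,x)\in[0,\infty)\times\mathbb R_+$, abatement spending and capacity evolve as
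\begin{equation}\label{eq:state}
R^\eta_t=r+\int_0^t\eta_u\,\ud u,\qquad
X^{\nu,\eta}_t=x-m\int_0^tX^{\nu,\eta}_u\,\ud u+\nu_t-\int_0^t\eta_u\,\ud u.
\end{equation}
Given continuous functions $\pi:[0,\infty)\to[0,\infty)$ and $\Pi:[0,\infty)^2\to[0,\infty)$, the firm and the investor maximize, respectively,
\begin{align*}
\mathcal J^F_{r,x}(\eta,\nu)&\triangleq\int_0^\infty\e^{-\bar\rho t}\pi(X^{\nu,\eta}_t)\,\ud t,\\
\mathcal J^I_{r,x}(\eta,\nu)&\triangleq\int_0^\infty\e^{-\rho t}\Pi(R^\eta_t,X^{\nu,\eta}_t)\,\ud t-\alpha\int_{[0,\infty)}\e^{-\rho t}\ud\nu_t.
\end{align*}
We put $\pi(y)=\pi(0)$ for $y<0$, and $\mathcal J^I_{r,x}=-\infty$ if the state leaves the domain of $\Pi$. Should two payoffs of the investor both equal $+\infty$, they are compared by subtracting the running profits under the integral sign.

\begin{definition}\label{def}
A pair $(\eta^*,\nu^*)\in\mathcal A_F\times\mathcal A_I$ is an equilibrium at $(r,x)$ if $\nu^*=N(\eta^*)$ for an investment rule $N:\mathcal A_F\to\mathcal A_I$ such that, for all $(\eta,\nu)\in\mathcal A_F\times\mathcal A_I$,
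\[
\mathcal J^I_{r,x}\big(\eta,N(\eta)\big)\ge\mathcal J^I_{r,x}(\eta,\nu)
\quad\text{and}\quad
\mathcal J^F_{r,x}\big(\eta^*,N(\eta^*)\big)\ge\mathcal J^F_{r,x}\big(\eta,N(\eta)\big).
\]
\end{definition}

\begin{remark}\label{rem:def}
Thus $\eta^*$ and the rule $N$ form a Nash equilibrium in which $N$ remains optimal if the firm deviates. One may also call this a Stackelberg equilibrium led by the firm. It is the sense in which existence and uniqueness are established in \cite{DGT}: see Corollary 1-(ii), Remark 8 and the proof of Corollary 2 there. The theorem has to be read in this way. If $\nu$ is frozen as a function of time, abatement only lowers the capacity, and the firm has no reason to abate.
\end{remark}

\subsection{Main result}
We use the following properties of the profit functions.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] For each $r\ge0$, the function $y\mapsto\Pi(r,y)-\alpha\delta y$ is concave on $[0,\infty)$ and has a unique maximizer $a(r)$. The function $a\in C([0,\infty))\cap C^1(\mathbb R_+)$ is strictly increasing, and $\int_0^\infty\e^{-\rho t}a(kt)\,\ud t<\infty$.
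\item[(ii)] The function $\pi$ is convex, strictly increasing and $C^1$ on $\mathbb R_+$, and $F\triangleq\pi\circ a$ satisfies $\int_0^\infty\e^{-\bar\rho t}F(kt)\,\ud t<\infty$.
\item[(iii)] If $\mu<0$, the derivative $\dot F$ is non-decreasing on $\mathbb R_+$.
\end{itemize}
\end{assumption}

These properties follow from \cite[Assumption 1]{DGT}. There $\Pi(r,\cdot)$ is strictly concave and $a(r)$ solves $\Pi_x(r,a(r))=\alpha\delta$ for $r>0$, so the maximizer at $r=0$ is $a(0+)$ by continuity of $\Pi$. They also hold in the benchmark case $\pi(x)=x$, $\Pi(r,x)=x^\beta r^\gamma$, with $\beta,\gamma\in(0,1)$ and $\beta+\gamma\ge1$. Notice that $\dot\pi>0$ on $\mathbb R_+$ and that the extended $\pi$ is convex and non-decreasing on $\mathbb R$. By a shift of time, both integrability conditions persist when $kt$ is replaced by $r+kt$.

For $\eta\in\mathcal A_F$, let $Z^\eta\triangleq X^{0,\eta}$ be the capacity without investment, and let
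\[
\tau=\tau(\eta)\triangleq\inf\{t\ge0:Z^\eta_t\le a(R^\eta_t)\}\in[0,\infty].
\]
Define $\nu^a=\nu^a(\eta)$ by $\nu^a_t=0$ for $t<\tau$ and
\begin{equation}\label{eq:nua}
\nu^a_t\triangleq[a(r)-x]^++a(R^\eta_t)-a(R^\eta_\tau)+R^\eta_t-R^\eta_\tau+m\int_\tau^ta(R^\eta_u)\,\ud u,\qquad t\ge\tau.
\end{equation}
This is the non-anticipative rule of \cite[Theorem 3 and Remark 7]{DGT}. Finally, the \emph{delayed policies} are
\[
\eta^s_t\triangleq k1_{\{t\ge s\}},\qquad s\in[0,\infty],
\]
so that $\eta^0\equiv\eta_{\max}$ and $\eta^\infty\equiv0$.

\begin{theorem}[{\bf Zero-noise equilibrium}]\label{thm:main}
Let Assumption \ref{ass} hold. For each $r\ge0$, the function $h(r,\cdot)$ given in \eqref{eq:h} has a unique zero $b(r)$. The function $b$ belongs to $C^1([0,\infty))$, is strictly increasing, and satisfies $b>a$ on $[0,\infty)$. The equilibria at $(r,x)\in[0,\infty)\times\mathbb R_+$, in the sense of Definition \ref{def}, are as follows.
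\begin{itemize}
\item[(i)] Let $\mu=0$. If $x>b(r)$, the unique equilibrium is $(0,0)$. If $x<b(r)$, the unique equilibrium is $(\eta_{\max},\nu^a(\eta_{\max}))$. If $x=b(r)$, the equilibria are exactly the pairs $(\eta^s,\nu^a(\eta^s))$ with $s\in[0,\infty]$, which include $(\eta_{\max},\nu^a(\eta_{\max}))$.
\item[(ii)] Let $\mu<0$. The unique equilibrium is $(\eta^*,\nu^a(\eta^*))$, where
\[
\eta^*_t=\eta_{\max}1_{\{t\ge\tau_b\}},\qquad\tau_b\triangleq\inf\{t\ge0:x\e^{\mu t}\le b(r)\}.
\]
\end{itemize}
\end{theorem}

\section{Proof of the equilibrium theorem}\label{sec:proof}

We first determine the investor's reply and then solve the firm's problem. The solution of \eqref{eq:state} is
\begin{equation}\label{eq:explicit}
X^{\nu,\eta}_t=Z^\eta_t+\int_{[0,t]}\e^{-m(t-u)}\ud\nu_u,\qquad
Z^\eta_t=x\e^{-mt}-\int_0^t\e^{-m(t-u)}\eta_u\,\ud u.
\end{equation}
In particular $t\mapsto\e^{mt}\big(Z^\eta_t-a(R^\eta_t)\big)$ is continuous and non-increasing, so
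\begin{equation}\label{eq:cross}
Z^\eta_t>a(R^\eta_t)\iff t<\tau(\eta).
\end{equation}

\begin{proposition}\label{prop:inv}
For every $\eta\in\mathcal A_F$, the investor's unique best reply is $\nu^a(\eta)$, and $X^{\nu^a,\eta}_t=Z^\eta_t\vee a(R^\eta_t)$ for all $t\ge0$.
\end{proposition}

\begin{proof}
We omit $\eta$ from the notation. The function $\nu^a$ is non-negative, non-decreasing and right-continuous. Substituting \eqref{eq:nua} into \eqref{eq:state} gives $X^{\nu^a}_t=Z_t$ for $t<\tau$ and $X^{\nu^a}_t=a(R_t)$ for $t\ge\tau$. By \eqref{eq:cross}, this is the stated formula. For any non-decreasing $\nu$, \eqref{eq:explicit} and Tonelli's theorem give
\[
\int_{[0,\infty)}\e^{-\rho t}\ud\nu_t=\delta\int_0^\infty\e^{-\rho t}(X^\nu_t-Z_t)\,\ud t.
\]
Since $X^{\nu^a}_t-Z_t\le a(r+kt)+kt$, it follows that $\nu^a\in\mathcal A_I$. Put $\psi_t(y)\triangleq\Pi(R_t,y)-\alpha\delta y$. For $\nu\in\mathcal A_I$ with $X^\nu\ge0$, the same identity yields
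\[
\mathcal J^I_{r,x}(\eta,\nu^a)-\mathcal J^I_{r,x}(\eta,\nu)
=\int_0^\infty\e^{-\rho t}\Big(\psi_t\big(Z_t\vee a(R_t)\big)-\psi_t(X^\nu_t)\Big)\ud t.
\]
We have $X^\nu_t\ge[Z_t]^+$, and $Z_t\vee a(R_t)$ is the unique maximizer of $\psi_t$ over $y\ge[Z_t]^+$ by Assumption \ref{ass}-(i). The difference is therefore positive unless $X^\nu=X^{\nu^a}$ a.e. In the latter case $\nu=\nu^a$ by \eqref{eq:state} and right-continuity.
\end{proof}

Consequently the equilibria are exactly the pairs $(\eta,\nu^a(\eta))$ for which $\eta$ maximizes
\begin{equation}\label{eq:J}
J(\eta)\triangleq\int_0^\infty\e^{-\bar\rho t}\big(\pi(Z^\eta_t)\vee F(R^\eta_t)\big)\,\ud t
\end{equation}
over $\mathcal A_F$. This integral is finite because $Z^\eta_t\le x$ and $R^\eta_t\le r+kt$. Below we write $(R^s,Z^s)$ for $(R^{\eta^s},Z^{\eta^s})$.

\subsection{Reduction to delayed policies}
The next lemma takes the place of the verification argument.

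\begin{lemma}\label{lem:delay}
For every $\eta\in\mathcal A_F$ there is $s\in[0,\infty]$ such that $J(\eta^s)\ge J(\eta)$, with equality only if $\eta=\eta^s$ a.e.
\end{lemma}

\begin{proof}
Write $(R,Z)=(R^\eta,Z^\eta)$ and $T=\tau(\eta)$. If $T=\infty$, then $J(\eta)=\int_0^\infty\e^{-\bar\rho t}\pi(Z_t)\,\ud t$ and $0<Z_t\le x\e^{-mt}=Z^\infty_t$. The last inequality is strict for large $t$ unless $\eta=0$ a.e., so $s=\infty$ will do.

If $T<\infty$, choose $s\in[0,T]$ with $k(T-s)=\int_0^T\eta_u\,\ud u$. Then $R^s_T=R_T$, and hence $R^s_t\ge R_t$ for $t\ge T$. On $[0,T)$ the function $Z$ is positive, and it is non-increasing because $\dot Z=-mZ-\eta$. Therefore $p(t)\triangleq\e^{-\bar\rho t}\dot\pi(Z_t)$ is positive and decreasing on $[0,T)$. The marginal cost of spending at time $u$,
\[
c(u)\triangleq\int_u^T\e^{-m(t-u)}p(t)\,\ud t=\int_0^{T-u}\e^{-mv}p(u+v)\,\ud v,
\]
is thus strictly decreasing on $[0,T]$. Convexity of $\pi$, \eqref{eq:explicit} and Fubini's theorem give
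\[
\int_0^T\e^{-\bar\rho t}\big(\pi(Z^s_t)-\pi(Z_t)\big)\ud t
\ge\int_0^Tp(t)(Z^s_t-Z_t)\,\ud t=\int_0^Tc(u)(\eta_u-\eta^s_u)\,\ud u.
\]
Since $\int_0^T(\eta_u-\eta^s_u)\,\ud u=0$, we may replace $c(u)$ by $c(u)-c(s)$ in the last integral. For $\eta$, the maximum in \eqref{eq:J} equals $\pi(Z_t)$ before $T$ and $F(R_t)$ after $T$. For $\eta^s$, it is at least $\pi(Z^s_t)$ and at least $F(R^s_t)$ at all times. Hence
\[
J(\eta^s)-J(\eta)\ge\int_0^T\big(c(u)-c(s)\big)(\eta_u-\eta^s_u)\,\ud u
+\int_T^\infty\e^{-\bar\rho t}\big(F(R^s_t)-F(R_t)\big)\ud t.
\]
In the first integrand, both factors are non-negative for $u<s$ and non-positive for $u>s$. The second integrand is non-negative as well. If both integrals vanish, strict monotonicity of $c$ and $F$ forces $\eta=\eta^s$ a.e.\ on $[0,T]$ and $R=R^s$ on $[T,\infty)$. Thus $\eta=\eta^s$ a.e.
\end{proof}

\subsection{The choice of the starting time}
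Under immediate abatement, $\eta=\eta^0$, the capacity without investment is
\[
z_t(x)\triangleq x\e^{-mt}-k\int_0^t\e^{-mu}\ud u.
\]
The difference $z_t(x)-a(r+kt)$ has the sign of $x-\Phi(r,t)$, where
\[
\Phi(r,t)\triangleq\e^{mt}a(r+kt)+k\int_0^t\e^{mu}\ud u.
\]
The function $\Phi$ is continuous and strictly increasing in each variable, with $\Phi(r,0)=a(r)$ and $\Phi(r,\infty)=\infty$. Hence $\tau_M(r,x)\triangleq\tau(\eta^0)$ is zero for $x\le a(r)$, and for $x>a(r)$ it is the unique solution $T>0$ of $\Phi(r,T)=x$. Define
\begin{equation}\label{eq:h}
h(r,x)\triangleq A\big(x,\tau_M(r,x)\big)-B\big(r,\tau_M(r,x)\big),\qquad(r,x)\in[0,\infty)\times\mathbb R_+,
\end{equation}
where
\[
A(x,T)\triangleq\int_0^T\e^{-(\bar\rho+m)t}\dot\pi\big(z_t(x)\big)\,\ud t,\qquad
B(r,T)\triangleq\int_T^\infty\e^{-\bar\rho t}\dot F(r+kt)\,\ud t.
\]
These are the marginal cost and the marginal benefit of abatement. By Tonelli's theorem and Assumption \ref{ass}-(ii),
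\begin{equation}\label{eq:Bfin}
kB(r,0)=\bar\rho\int_0^\infty\e^{-\bar\rho t}\big(F(r+kt)-F(r)\big)\ud t\in(0,\infty).
\end{equation}

\begin{lemma}\label{lem:start}
For every $s\in[0,\infty]$,
\begin{equation}\label{eq:start}
J(\eta^s)=J(\eta^0)+k\int_0^s\e^{-\bar\rho u}h(r,x\e^{-mu})\,\ud u.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t>0$ and view $\pi(Z^u_t)\vee F(R^u_t)$ as a function of the starting time $u$. It is constant for $u\in[t,\infty]$. For $u\in[0,t]$, with $v=t-u$, we have
\[
Z^u_t=x\e^{-mt}-k\int_0^{v}\e^{-mw}\ud w=z_v(x\e^{-mu}),\qquad R^u_t=r+kv.
\]
Both $\pi(Z^u_t)$ and $F(R^u_t)$ are absolutely continuous in $u$, and so is their maximum. Moreover $Z^u_t-a(R^u_t)$ is strictly increasing in $u\in[0,t]$, so it vanishes at most once. At every other $u\in(0,t)$,
\[
\frac{\partial}{\partial u}\big(\pi(Z^u_t)\vee F(R^u_t)\big)=
\begin{cases}
k\e^{-mv}\dot\pi\big(z_v(x\e^{-mu})\big),&v<\tau_M(r,x\e^{-mu}),\\[2pt]
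-k\dot F(r+kv),&v>\tau_M(r,x\e^{-mu}).
\end{cases}
\]
Multiplying by $\e^{-\bar\rho t}=\e^{-\bar\rho u}\e^{-\bar\rho v}$ and integrating over $0<u<s$, $v>0$ gives \eqref{eq:start}. Fubini's theorem applies by \eqref{eq:Bfin}, since the derivative is bounded in modulus by $k\dot\pi(x)+k\dot F(r+kv)$.
\end{proof}

It remains to find the sign of $h$.

\begin{lemma}\label{lem:b}
There is a strictly increasing function $b\in C^1([0,\infty))$, with $b>a$, such that $h(r,x)$ has the sign of $x-b(r)$ for all $(r,x)\in[0,\infty)\times\mathbb R_+$.
\end{lemma}

\begin{proof}
\emph{Step 1: on $\{r\ge0,\ x>a(r)\}$ the function $h$ is $C^1$ and $\partial_xh>0$.}
Fix such a point and let $T=\tau_M(r,x)>0$. Then $r+kT>0$, and $z_t(x)\ge z_T(x)=a(r+kT)>0$ for $t\le T$. Since $\partial_tz_t(x)=-(k+mx)\e^{-mt}$, an integration by parts in $A$ and a change of variable in $B$ give
\begin{align*}
(k+mx)A(x,T)&=\pi(x)-\e^{-\bar\rho T}\pi\big(z_T(x)\big)-\bar\rho\int_0^T\e^{-\bar\rho t}\pi\big(z_t(x)\big)\,\ud t,\\
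kB(r,T)&=\e^{\bar\rho r/k}\int_{r+kT}^\infty\e^{-\bar\rho y/k}\dot F(y)\,\ud y.
\end{align*}
So $A$, $B$ and $\Phi$ are $C^1$ in a full neighborhood of $(r,x,T)$. This includes $r=0$, because $a$ and $F$ are only evaluated on $[r+kT,\infty)$. As $\partial_T\Phi\ge k$, the implicit function theorem shows that $\tau_M$ is $C^1$ with $\partial_x\tau_M>0$. Hence $h$ is $C^1$. We have $\partial_xA\ge0$ because $\dot\pi$ is non-decreasing, and clearly $\partial_TA>0\ge\partial_TB$. Therefore
\[
\partial_xh=\partial_xA+(\partial_TA-\partial_TB)\,\partial_x\tau_M>0.
\]

\emph{Step 2: the zero of $h(r,\cdot)$.}
For $x\le a(r)$ we have $h(r,x)=-B(r,0)<0$. This is also the limit of $h(r,x)$ as $x\downarrow a(r)$, since $\tau_M\to0$ and $0\le A(x,\tau_M)\le\dot\pi(x)\tau_M$. As $x\to\infty$ we have $\tau_M\to\infty$, so $B(r,\tau_M)\to0$, while $A(x,\tau_M)$ is positive and increasing. By Step 1, $h(r,\cdot)$ has exactly one zero $b(r)$, this zero exceeds $a(r)$, and $h$ has the stated sign. The implicit function theorem gives $b\in C^1([0,\infty))$.

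\emph{Step 3: monotonicity.}
Let $r<r'$ and $x=b(r)$. We need $h(r',x)<0=h(r,x)$, and by Step 2 we may assume $x>a(r')$. Suppose first that $m>0$. Monotonicity of $\Phi$ gives $T'\triangleq\tau_M(r',x)<\tau_M(r,x)\triangleq T$. Then $A(x,T')<A(x,T)$, and $B(r',T')\ge B(r',T)\ge B(r,T)$ by Assumption \ref{ass}-(iii), as required. If $m=0$, then \eqref{eq:start} with $s=\infty$ reads
\begin{equation}\label{eq:h0}
kh(r,x)=\pi(x)-\bar\rho\int_0^\infty\e^{-\bar\rho t}\big(\pi(x-kt)\vee F(r+kt)\big)\ud t,
\end{equation}
and likewise for $r'$. The maximum is non-decreasing in $r$ and equals $F(r+kt)$ for large $t$. So the right-hand side is strictly decreasing in $r$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
The properties of $b$ are those of Lemma \ref{lem:b}. By the same lemma, the integrand in \eqref{eq:start} has the sign of $x\e^{\mu u}-b(r)$.

If $\mu<0$, it is positive for $u<\tau_b$ and negative for $u>\tau_b$. So $\tau_b$ is the only maximizer of $s\mapsto J(\eta^s)$ on $[0,\infty]$. If $\mu=0$, the sign is constant. The only maximizer is then $s=\infty$ for $x>b(r)$ and $s=0$ for $x<b(r)$, while every $s$ is a maximizer for $x=b(r)$.

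By Lemma \ref{lem:delay}, the corresponding policies $\eta^s$ maximize $J$ over $\mathcal A_F$, and no other policy does. Proposition \ref{prop:inv} turns this into the stated list of equilibria. For $\mu=0$ and $x>b(r)$ we have $\tau(0)=\infty$, so that $\nu^a(0)=0$.
\end{proof}

\begin{remark}
Our boundary is the one in \cite{DGT}. For $\mu<0$, $kh$ is the function whose zero defines $b$ in \cite[Proposition 4]{DGT}. For $\mu=0$, \eqref{eq:h0} shows that $b(r)$ is the point of indifference between $\eta\equiv0$ and $\eta\equiv\eta_{\max}$, as in \cite[Lemma 1]{DGT}. This indifference is why uniqueness cannot hold at $x=b(r)$.

For example, take $\mu=0$, $\pi(x)=x$, $\Pi(r,x)=\sqrt{rx}$, $\alpha\rho=1/2$ and $k=\bar\rho=1$, so that $a(r)=r$. For $x>r$, direct integration gives
\[
J(\eta^s)=x+\e^{-s}\big(2\e^{-(x-r)/2}-1\big).
\]
This does not depend on $s$ when $x=b(r)=r+2\ln2$.
\end{remark}

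\begin{remark}
Assumption \ref{ass}-(iii) was used only in Step 3 of Lemma \ref{lem:b}. Without it, all of Theorem \ref{thm:main} remains true except the monotonicity of $b$ for $\mu<0$, which can fail. Indeed, let $m>0$, $\pi(x)=x$ and $\Pi(r,x)=2\alpha\delta\sqrt{(C-\e^{-r})x}$ with $C>1$, so that $a(r)=C-\e^{-r}$. Then $A$ and $B$ depend on neither $x$ nor $C$, and the root $T(r)$ of $A=B$ is strictly decreasing in $r$. Now $b(r)=\Phi(r,T(r))$ equals $C\e^{mT(r)}$ plus terms independent of $C$. Hence $b(1)<b(0)$ for large $C$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Without noise and with non-positive drift, the game of \cite{DGT} reduces under Assumption \ref{ass} to a pointwise maximization for the investor and the choice of one date for the firm. Convexity of the firm's profit makes it optimal to postpone any given amount of spending until just before the investor steps in. The abatement boundary is the level at which the marginal cost and benefit of starting are equal. The rearrangement relies on knowing the investor's entry time in advance. We therefore make no claim about the diffusive game, nor about the separate results of \cite{DGT} on the HJB system.

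\end{document}
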